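\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Exact balanced random imputation with prescribed residual distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Existing single imputation methods that remove the imputation variance of a total do so by altering the distribution from which the residuals should be drawn. We prove that this can be avoided, even for a number of parameters proportional to the number of non-respondents. Suppose that the residual distributions are bounded and contain a uniform component of mass $\alpha$, and that the leverages of the balancing variables are at most a constant times $\alpha$. Then there is a random imputation under which every residual has exactly its prescribed distribution and all the balancing equations hold with probability one. The constant depends neither on the number of equations nor on the sample size. The equations may be non-linear, so that variances and correlations are covered. For any other total, including the distribution function, the imputation variance is at most $1+\delta$ times a regression residual variance, where $\delta>0$ is chosen in advance. The order of the required mass $\alpha$ is optimal. The proof combines a new alternating scheme with a recent matrix signing theorem of Akbas and Sra.
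\end{abstract}

\section{Introduction}

\noindent Few survey files are complete when they leave the field. When a sampled unit answers only part of the questionnaire, the statistical agency usually fills the gaps with imputed values and releases one completed file. If the imputed values are model predictions, they are too concentrated, and quantiles computed from the file are biased. A random residual is therefore added to each prediction. Its distribution is chosen with care, since it determines the distribution of the completed data. \\

\noindent The random residuals create an imputation variance, which affects every figure computed from the file. An agency publishes many such figures: totals in overlapping domains, regression coefficients, measures of dispersion and correlations. Ideally, none of them would depend on the outcome of the random draw, each residual would still have the chosen distribution, and other analyses would not be harmed. \\

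\noindent Several methods go part of the way. Fractional imputation (Kalton and Kish, 1984; Kim and Fuller, 2004) stores several values for each missing item. Chen et al.\ (2000) adjust the imputed values after the draw, which changes their distribution. Chauvet et al.\ (2011) select donors with the cube method. This respects the donor probabilities, but the balance is only approximate. Chauvet and Do Paco (2016) obtain exact balance for a total by giving a bounded number of units a weighted mean of observed residuals, so that the prescribed distribution is lost again. They note that they know of no general with-replacement design which is exactly balanced. They also leave open the extension to the joint imputation of Shao and Wang (2002) and Chauvet and Haziza (2012). Their device does not apply there, because averaging residuals does not average their squares and products. \\

\noindent Related questions arise outside survey sampling. Distributions which can be coupled so as to have a constant sum are called jointly mixable. Sufficient conditions are given by Puccetti et al.\ (2013) and Wang and Wang (2016); see Wang (2015) for a review. This corresponds to one linear equation. For Gaussian residuals and any number of linear equations, it follows from Saunderson et al.\ (2012) that exact balance is possible when all leverages are below $1/2$. That argument constructs a correlation matrix, and does not extend to general distributions. For binary variables, the Gram--Schmidt walk design (Harshaw et al., 2024) gives approximate balance with a variance guarantee. Approximate balance with a dimension-free error in every coordinate is the Koml\'os conjecture, proved by Guo et al.\ (2026). See Ercan (2026) for distributional versions, and Akbas and Sra (2026) for a matrix version. \\

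\noindent In this work, we show that the three aims above can be met together. The balance and the marginal distributions are exact, the equations may be non-linear, and the only condition on the balancing variables is a bound on their leverages. To our knowledge, this is the first such result for general residual distributions. Section 2 gives the notation and the signing theorem that we use. Section 3 presents the balancing equations and the assumptions. In Section 4, we describe the method, illustrate it and state its properties; the main result is Proposition 1. Section 5 contains some final remarks. All proofs are in the Appendix.

\section{Finite population framework}

\subsection{Notation}

\noindent A sample $S$ of size $n$ is selected from a finite population. Unit $k$ has a sampling weight $d_k>0$ and a vector $y_k\in\mathbb R^p$ of study variables, and $\hat N=\sum_{k\in S}d_k$. We write $S_m$ for the set of the $n_m$ units with at least one missing item. All our statements are conditional on the sample and on the observed data, so that they hold for any sampling design and any response mechanism. The expectation and the variance under the imputation mechanism are $E_I$ and $V_I$. \\

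\noindent For a distribution $\nu$ and a function $f$, we write $\nu f=\int f\,d\nu$. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|_\infty$ and the spectral norm is $\|\cdot\|$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite.

\subsection{Balanced sampling}

\noindent Given selection probabilities and $q$ balancing variables, the flight phase of the cube method (Deville and Till\'e, 2004) decides all units but at most $q$. It preserves the balancing totals exactly, and the probabilities in expectation. The error caused by the undecided units grows with $q$. To avoid this dependence, we use the following consequence of Theorem 1.1 in Akbas and Sra (2026). There is an absolute constant $K_*$ such that any real symmetric matrices $B_1,\ldots,B_m$ of a common size admit signs $\sigma_i\in\{-1,1\}$ with
\begin{equation}\label{AS}
\Big\|\sum_i\sigma_iB_i\Big\|\le K_*\Big\{\max_i\tr B_i^2+\Big\|\sum_i(B_i-\diag B_i)^2\Big\|\Big\}^{1/2},
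\end{equation}
where $\diag B_i$ is the diagonal part of $B_i$. Up to constants, this contains both the theorem of Guo et al.\ (2026) and the Kadison--Singer partition theorem of Marcus et al.\ (2015). It is the only non-elementary result that our proofs require.

\section{Imputed estimators}

\subsection{Imputation mechanism}

\noindent For $k\in S_m$, the completed vector is
\begin{equation}\label{imp}
y_k^*=\hat y_k+R_k\epsilon_k^*,\qquad \epsilon_k^*\sim P_k .
\end{equation}
The vector $\hat y_k$ contains the observed items and the predictions of the missing ones. The scale matrix $R_k$ has zero rows for the observed items. The distribution $P_k$ on $\mathbb R^p$ is chosen by the imputer. Random regression imputation is the case $p=1$, $\hat y_k=z_k^\top\hat B$ and $R_k=v_k^{1/2}$. With $y_k^*=y_k$ for $k\notin S_m$, the imputed distribution function is
\begin{equation}\label{FI}
\hat F_I(t)=\hat N^{-1}\sum_{k\in S}d_k1(y_k^*\le t).
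\end{equation}
Equation (\ref{imp}) prescribes the marginal distributions of the residuals only. Their joint distribution remains to be chosen.

\subsection{Balancing equations}

\noindent Let $g=(g_1,\ldots,g_J)^\top$ be a function from $\mathbb R^p$ to $\mathbb R^J$, and let $A_k$ be a $q\times J$ matrix for each $k\in S_m$. We consider the $q$ equations
\begin{equation}\label{bal}
\sum_{k\in S_m}A_k\,g(\epsilon_k^*)=\sum_{k\in S_m}A_k\,P_kg .
\end{equation}
With $p=1$, $g(\epsilon)=\epsilon$ and $A_k=d_kv_k^{1/2}x_k$, they state that $\sum_{k\in S}d_kx_ky_k^*$ has no imputation variance. The vector $x_k$ may contain domain indicators and regressors, and $x_k=1$ gives the equation of Chauvet and Do Paco (2016). For joint imputation, let $g$ list the monomials of degrees one and two. Every quadratic function of $y_k^*$ is then an affine function of $g(\epsilon_k^*)$. Equations of the form (\ref{bal}) can thus fix the means, variances and correlations in any collection of domains.

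\subsection{Assumptions}

\noindent Let $\mathcal C\subset\mathbb R^p$ be a closed cube with sides parallel to the axes, and let $\mathcal U$ be the uniform distribution on $\mathcal C$. Let $S_0$ be a subset of $S_m$, usually $S_m$ itself.
\begin{itemize}
\item[] H1: The function $g$ is continuous on $\mathbb R^p$ and continuously differentiable on $\mathcal C$. The functions $1,g_1,\ldots,g_J$ are linearly independent on $\mathcal C$.
\item[] H2: There is $L\ge1$ such that, for $k\in S_m$, the support of $P_k$ is compact and $|g-P_kg|\le L$ on it.
\item[] H3: There are $\alpha\in(0,1]$ and $\lambda>0$ such that, for $k\in S_0$, we have $P_k\ge\alpha\,\mathcal U$ and $\Cov_{P_k}(g)\succeq\lambda I$.
\item[] H4: The matrix $G=\sum_{k\in S_0}A_kA_k^\top$ is invertible.
\end{itemize}
The largest leverage is
\begin{equation}\label{lev}
h=\max_{k\in S_m}\tr(A_k^\top G^{-1}A_k).
\end{equation}

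\noindent Assumption (H1) holds for any list of distinct non-constant monomials. Some restriction on the tails such as (H2) is needed: exponential residuals with positive weights cannot have a constant sum, since each of them would then be bounded. Assumption (H3) asks for a uniform component of mass $\alpha$. The rest of $P_k$ may be skewed, may have atoms and gaps, and may vary with $k$. Units outside $S_0$ may have purely discrete distributions. When $S_0=S_m$, Assumption (H4) is obtained by removing redundant equations. The leverages then sum to $q$, so that $h$ is of order $q/n_m$ when they are comparable. If $A_k=x_k\otimes I_J$, then $h$ is $J$ times the largest ordinary regression leverage of the $x_k$.

\section{Balanced random imputation}

\subsection{Motivation}

\noindent A draw that respects given probabilities usually leaves a small gap in (\ref{bal}). If the units that created this gap are moved to close it, their distributions change. Suppose instead that the gap is passed to other units, which modify their selection probabilities linearly in the gap. The gap has mean zero given all that has been decided about these units. Their modified probabilities are therefore correct on average, and their distributions are unchanged. They leave a new gap, which is passed back. If the residuals are revealed on finer and finer scales, the gaps tend to zero. The difficulty is to keep all the modified probabilities non-negative at every step, whatever the number of equations.

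\subsection{Alternating balanced imputation}\label{method}

\noindent We split $S_m$ into two groups. The first moves at odd steps and the second at even steps. The \emph{state} of unit $k$ after step $t$ is a distribution $\nu_k^t$, with $\nu_k^0=P_k$. The gap is
\[
\xi_t=\sum_{k\in S_m}A_k(\nu_k^tg-P_kg),\qquad \xi_0=0 .
\]
It is enough to treat the case where each $P_k$ is a finite mixture of point masses and of uniform distributions on short segments. The general case follows by a limit. Let $T_t$ be the set of units which move at step $t$. It is the whole group for $t=1,2$. For $t\ge3$, it consists of the members of the group whose state is a segment. Step $t$ is as follows.
\begin{enumerate}
\item For $k\in T_t$, write the state as a mixture $\nu_k^{t-1}=\sum_\omega\psi_k(\omega)\,\omega$. For $t=1,2$, the components $\omega$ are the points and segments of $P_k$. For $t\ge3$, they are the two halves of the current segment.
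\item Compute $\zeta_k(\omega)=\omega g-\nu_k^{t-1}g$, $w_k=A_k\zeta_k$ and $\Gamma_t=\sum_{k\in T_t}\psi_k(w_kw_k^\top)$.
\item Take $\tilde\psi_k=\psi_k$ if $t=1$, and otherwise
\begin{equation}\label{cal}
\tilde\psi_k(\omega)=\psi_k(\omega)\{1-w_k(\omega)^\top\Gamma_t^{-1}\xi_{t-1}\}.
\end{equation}
\item Select components $\omega_k\sim\tilde\psi_k$ jointly, by the balanced draw of Lemma \ref{round}, and set $\nu_k^t=\omega_k$. The other states are unchanged.
\end{enumerate}
Each state shrinks to a point, which is the residual $\epsilon_k^*$. Formula (\ref{cal}) is a linear calibration in the sense of Deville and S\"arndal (1992); imputation probabilities are also calibrated in Hasler and Till\'e (2016). Since $\psi_kw_k=0$, each $\tilde\psi_k$ has total mass one and $\sum_{k\in T_t}\tilde\psi_kw_k=-\xi_{t-1}$. Hence
\begin{equation}\label{gap}
\xi_t=\sum_{k\in T_t}\{w_k(\omega_k)-\tilde\psi_kw_k\}.
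\end{equation}
The gap is thus the error of the last draw alone.

\subsection{An illustration of the proposed method}

\noindent Take $p=q=1$, $g(\epsilon)=\epsilon$, scalars $A_k>0$ and residuals which are uniform on $[-1,1]$. This case is covered by Wang and Wang (2016), but it shows the mechanism. Here the intervals can be halved from the start. At the $i$-th turn of a group, its midpoints move by $\pm2^{-i}$. If $W$ is the sum of the $A_k^2$ in the group and $\xi$ is the current gap, unit $k$ takes the right half with probability $(1-2^iA_k\xi/W)/2$. \\

\noindent We draw the halves by the cube method, balancing on $A_k$. At most one unit is undecided after the flight phase, so that the new gap is at most $2^{1-i}\max_kA_k$ in absolute value. The next probabilities lie in $[0,1]$ provided that $W\ge4\max_kA_k^2$ in both groups. Such groups exist when $h\le1/9$. \\

\noindent For instance, take two groups of five units with $A_k=1$. In the first group, two or three units go right with equal chances, and the gap is $-1/2$ or $1/2$. The second group then uses the probability $0.6$ or $0.4$, which closes the gap and equals $0.5$ on average. The first group next creates a gap of $\pm1/4$, and so on.

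\subsection{Properties of alternating balanced imputation}

\noindent We now state the main result.

\begin{prop}\label{main}
Assume that (H1)--(H4) hold, and let $\delta>0$. There is a constant $c>0$, depending only on $g$, $\mathcal C$, $\lambda$ and $\delta$, with the following property. If
\begin{equation}\label{cond}
hL^4\le c\,\alpha ,
\end{equation}
then there is a joint distribution of the residuals $\epsilon_k^*$, $k\in S_m$, such that:
\begin{itemize}
\item[(a)] each $\epsilon_k^*$ has the distribution $P_k$;
\item[(b)] the balancing equations (\ref{bal}) hold with probability one;
\item[(c)] for all functions $f_k\in L^2(P_k)$,
\begin{equation}\label{var}
V_I\Big\{\sum_{k\in S_m}f_k(\epsilon_k^*)\Big\}\le(1+\delta)\min_{\theta\in\mathbb R^q}\sum_{k\in S_m}\Var_{P_k}(f_k-\theta^\top A_kg).
\end{equation}
\end{itemize}
\end{prop}

\noindent Since $c$ does not depend on $q$, the number of equations may be a fixed fraction of $n_m$. The same imputation satisfies (\ref{var}) for all $f_k$, so that the imputer need not know the later analyses. With $\theta=0$, no total has an imputation variance larger than $1+\delta$ times that under independent imputation. The minimum in (\ref{var}) is the analogue of the residual variance approximation of Deville and Till\'e (2005), and appears here as a finite-sample bound which can be computed from the data. The factor $1+\delta$ cannot be replaced by a number below one, as is seen by taking a single non-zero $f_k$. \\

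\noindent A tool at least as strong as the Koml\'os theorem cannot be avoided, because Proposition \ref{main} implies it. Take $p=1$ and $g(\epsilon)=\epsilon$. For each basis vector of $\mathbb R^q$, put in $S_0$ a number $M=\lceil1/c\rceil$ of units with this vector as $A_k$ and with uniform residuals on $[-1,1]$. Give the other units arbitrary vectors with $|A_k|\le1$ and uniform residuals on $\{-1,1\}$. Then $h\le1/M$, and (b) provides signs for these other units with $\|\sum\pm A_k\|_\infty\le M$. \\

\noindent The next result shows that the order of $\alpha$ in (\ref{cond}) is optimal. With $\alpha=0$, it also shows that exact balance with donors only is generically impossible.

\begin{prop}\label{lower}
Take $p=1$, $g(\epsilon)=\epsilon$, $S_0=S_m$ and $n_m\ge q$. Assume that each $P_k$ gives mass at least $1-\alpha$ to a countable set which does not contain its mean. Then, for Lebesgue almost all $(A_k)$, properties (a) and (b) imply $\alpha\ge q/n_m$. If $n_m$ is a multiple of $q$, there are therefore vectors $A_k$ with $h\le 2q/n_m$ for which (a) and (b) require $\alpha\ge h/2$.
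\end{prop}

\noindent We finally consider an imputer who wishes to use donors as often as possible. Let $\hat P$ be the weighted distribution of the observed residuals, standardized so as to have mean zero and identity covariance matrix. The fully efficient fractional version of an estimated total is its expectation when $\epsilon_k^*\sim\hat P$. We write $\hat F_F$ for this version of (\ref{FI}). Let $g$ list the monomials of degree one, or those of degrees one and two, and let $\mathcal C=[-\sqrt3,\sqrt3]^p$. Let $L\ge1$ bound $|g-\hat Pg|$ on $\mathcal C$ and on the observed residuals. Let $\lambda$ be a lower bound for the eigenvalues of $\Cov_{\hat P}(g)$ and $\Cov_{\mathcal U}(g)$; in the linear case $\lambda=1$.

\begin{prop}\label{donor}
Assume that $\lambda>0$, that (H4) holds with $S_0=S_m$, and that $\alpha=hL^4/c\le1$. Apply Proposition \ref{main} with $P_k=(1-\alpha)\hat P+\alpha\,\mathcal U$. Then the $q$ balanced totals are equal to their fully efficient fractional versions with probability one. The expected number of residuals which are not observed residuals is $\alpha n_m$, and
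\begin{equation}\label{mse}
\sup_{t\in\mathbb R^p}E_I\big[\{\hat F_I(t)-\hat F_F(t)\}^2\big]\le\alpha^2+\frac{1+\delta}{4\hat N^2}\sum_{k\in S_m}d_k^2 .
\end{equation}
\end{prop}

\noindent With quadratic $g$, this is an exact balanced joint imputation: the balanced means, variances and correlations have no imputation variance. Suppose that $L$ and $1/\lambda$ are bounded, that the weights are comparable and that $h=O(q/n_m)$. Then only $O(q)$ units receive a non-donor residual on average, which is the order required by Proposition \ref{lower}. The bound (\ref{mse}) is then $O(q^2/n_m^2+1/n)$.

\section{Final remarks}

\noindent We have shown that exact balance is compatible with exact residual distributions and with a residual bound on the variance of all other totals. This holds for linear and non-linear equations, under a leverage condition which does not involve their number. \\

\noindent Proposition \ref{main} is an existence result. We have not computed the constant $c$, we claim no efficient algorithm in general, and we report no simulation. If $c$ is allowed to depend on $q$, parts (a) and (b) do not need (\ref{AS}). They use only the centering and the almost sure bounds of Lemma \ref{signs}, for vectors and matrices which span a space of dimension at most $q^2+2q$, and the cube method provides these. Inequality (\ref{var}) gives a conservative value for the imputation variance of $\hat F_I(t)$. The limit distribution of this estimator, and the extension to unbounded residuals with suitable tails, remain open.

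\section*{References}
\begin{description}
\item Akbas, E., and Sra, S. (2026). Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785.
\item Chauvet, G., Deville, J.-C., and Haziza, D. (2011). On balanced random imputation in surveys. {\em Biometrika}, {\bf 98}, 459--471.
\item Chauvet, G., and Do Paco, W. (2016). Exact balanced random imputation for sample survey data. arXiv:1608.04867.
\item Chauvet, G., and Haziza, D. (2012). Fully efficient estimation of coefficients of correlation in the presence of imputed survey data. {\em Canadian Journal of Statistics}, {\bf 40}, 124--149.
\item Chen, J., Rao, J.N.K., and Sitter, R.R. (2000). Efficient random imputation for missing data in complex surveys. {\em Statistica Sinica}, {\bf 10}, 1153--1169.
\item Deville, J.-C., and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. {\em Journal of the American Statistical Association}, {\bf 87}, 376--382.
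\item Deville, J.-C., and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. {\em Biometrika}, {\bf 91}, 893--912.
\item Deville, J.-C., and Till\'e, Y. (2005). Variance approximation under balanced sampling. {\em Journal of Statistical Planning and Inference}, {\bf 128}, 569--591.
\item Ercan, E. (2026). Vector balancing in convex order. arXiv:2609.38228.
\item Guo, S., Fang, E.X., and Lu, J. (2026). Vector balancing via directional total variation. arXiv:2609.11189.
\item Harshaw, C., S\"avje, F., Spielman, D.A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. {\em Journal of the American Statistical Association}, {\bf 119}, 2934--2946.
\item Hasler, C., and Till\'e, Y. (2016). Balanced $k$-nearest neighbour imputation. {\em Statistics}, {\bf 50}, 1310--1331.
\item Kalton, G., and Kish, L. (1984). Some efficient random imputation methods. {\em Communications in Statistics -- Theory and Methods}, {\bf 13}, 1919--1939.
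\item Kim, J.K., and Fuller, W. (2004). Fractional hot deck imputation. {\em Biometrika}, {\bf 91}, 559--578.
\item Lov\'asz, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. {\em European Journal of Combinatorics}, {\bf 7}, 151--160.
\item Marcus, A.W., Spielman, D.A., and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. {\em Annals of Mathematics}, {\bf 182}, 327--350.
\item Puccetti, G., Wang, B., and Wang, R. (2013). Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. {\em Insurance: Mathematics and Economics}, {\bf 53}, 821--828.
\item Saunderson, J., Chandrasekaran, V., Parrilo, P.A., and Willsky, A.S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. {\em SIAM Journal on Matrix Analysis and Applications}, {\bf 33}, 1395--1416.
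\item Shao, J., and Wang, H. (2002). Sample correlation coefficients based on survey data under regression imputation. {\em Journal of the American Statistical Association}, {\bf 97}, 544--552.
\item Wang, B., and Wang, R. (2016). Joint mixability. {\em Mathematics of Operations Research}, {\bf 41}, 808--826.
\item Wang, R. (2015). Current open questions in complete mixability. {\em Probability Surveys}, {\bf 12}, 13--32.
\end{description}

\appendix

\section{The balanced draw}

\noindent We call a finite family of symmetric matrices $B_i$ \emph{normalized} if $\tr B_i^2\le1$ for all $i$ and $\|\sum_iB_i^2\|\le1$. Any subfamily is then normalized as well.

\begin{lem}\label{det}
There is an absolute constant $K_0\ge1$ with the following property. For vectors with $|u_i|^2\le5$ and normalized matrices $B_i$, there are signs such that $\|\sum_i\sigma_iu_i\|_\infty\le K_0$ and $\|\sum_i\sigma_iB_i\|\le K_0$.
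\end{lem}

\begin{proof}
Apply (\ref{AS}) to the block-diagonal matrices whose first block is diagonal with entries $u_i$ and whose second block is $B_i$. The traces of their squares are at most $6$. The second term in (\ref{AS}) is at most $2\|\sum B_i^2\|+2\|\sum(\diag B_i)^2\|\le4$.
\end{proof}

\begin{lem}\label{signs}
For $\delta>0$ there is $K_\delta\ge1$ with the following property. For vectors with $|u_i|\le1$ and normalized matrices $B_i$, there is a random sign vector $\sigma$ with mean zero such that, with $u(\sigma)=\sum_i\sigma_iu_i$,
\begin{gather}
\|u(\sigma)\|_\infty\le K_\delta\quad\text{and}\quad\Big\|\sum_i\sigma_iB_i\Big\|\le K_\delta\quad\text{almost surely},\label{s1}\\
\Cov(\sigma)\preceq(1+\delta)I\quad\text{and}\quad\Cov\{u(\sigma)\}\preceq K_\delta^2I.\label{s2}
\end{gather}
\end{lem}

\begin{proof}
Choose an integer $T\ge2$ such that
\[
\{(1+2K_0^2T^{-1/2})^{1/2}+2K_0T^{-1/2}\}^2\le1+\delta,
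\]
and let $K_\delta=K_0T^{2T}$. The set $\mathcal G$ of sign vectors satisfying (\ref{s1}) is symmetric, and non-empty by Lemma \ref{det}. It suffices to find a distribution on $\mathcal G$ whose second moment matrices satisfy (\ref{s2}), since a global random sign then centers it. Suppose there is none. By strict separation, there are positive semi-definite matrices $M$ and $M'$ with
\begin{equation}\label{sep}
\sigma^\top M\sigma+u(\sigma)^\top M'u(\sigma)>(1+\delta)\tr M+K_\delta^2\tr M'\quad\text{for all }\sigma\in\mathcal G .
\end{equation}
After a small perturbation, $M$ is positive definite. We construct a random element of $\mathcal G$ which violates (\ref{sep}) on average.

Let $\mu_j$ and $\varphi_j$ be the eigenvalues and orthonormal eigenvectors of $M$. Define vectors $z_i$ by $z_{ij}=\mu_j^{1/2}\varphi_j(i)$, and put $m_i=M_{ii}$. Then
\[
\sigma^\top M\sigma=\Big|\sum_i\sigma_iz_i\Big|^2,\qquad |z_i|^2=m_i,
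\]
and $\sum_iz_iz_i^\top$ is diagonal with entries $\mu_j$. Number the indices so that $m_1\le m_2\le\cdots$. The $T$ intervals $[R/T,RT)$ with $R=T,T^3,\ldots,T^{2T-1}$ are disjoint. We can thus fix one of these $R$ for which the $z_{ij}^2$ with $\mu_j/m_i\in[R/T,RT)$ sum to at most $\tr M/T$. Write $z_i=z_i^-+z_i^0+z_i^+$, by keeping the coordinates $j$ for which $\mu_j/m_i$ is below, inside or above this interval.

For $l>i$ we have $m_l\ge m_i$, and hence $\langle z_i^-,z_l^-\rangle=\langle z_i^-,z_l\rangle$. Therefore
\[
\sum_{l>i}\langle z_i^-,z_l^-\rangle^2\le\sum_j\mu_j(z_{ij}^-)^2\le(R/T)\,m_i^2 .
\]
Assign the indices independently and uniformly to $R$ classes. Let $Q_{il}=\langle z_i^-,z_l^-\rangle$ if $i\ne l$ are in the same class, and $Q_{il}=0$ otherwise. The trace norm of $Q$ satisfies $\|Q\|_*\le2\sum_i(\sum_{l>i}Q_{il}^2)^{1/2}$. By Jensen's inequality, its expectation is at most $2T^{-1/2}\tr M$. Fix classes for which $\|Q\|_*\le2T^{-1/2}\tr M$.

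In each class $C$, apply Lemma \ref{det} to the $B_i$ and to the vectors obtained by stacking the following five vectors, each of norm at most one:
\begin{itemize}
\item $u_i$, and the coordinates of $u_i$ in an orthonormal eigenbasis of $M'$;
\item the coordinates of the $i$-th basis vector of $\mathbb R^C$ in an orthonormal eigenbasis of the block $Q_C$, and its coordinates in an orthonormal eigenbasis of the Gram matrix of $(z_l^0)_{l\in C}$;
\item the vector with coordinates $(RT/\mu_j)^{1/2}z_{ij}^+$.
\end{itemize}
With all sums taken over $C$, the resulting signs satisfy
\begin{gather*}
\Big|\sum\sigma_iz_i^-\Big|^2\le\sum m_i+K_0^2\|Q_C\|_*,\qquad
\Big|\sum\sigma_iz_i^0\Big|^2\le K_0^2\sum|z_i^0|^2,\\
\Big|\sum\sigma_iz_i^+\Big|^2\le\frac{K_0^2\tr M}{RT},\qquad
\Big(\sum\sigma_iu_i\Big)^{\!\top}M'\Big(\sum\sigma_iu_i\Big)\le K_0^2\tr M'.
\end{gather*}
Now multiply the signs of each class by an independent fair sign. The vector $\sigma$ so obtained lies in $\mathcal G$, because $RK_0\le K_\delta$. Products across classes have mean zero. With sums over all indices, the expectations of $|\sum\sigma_iz_i^-|^2$, $|\sum\sigma_iz_i^0|^2$ and $|\sum\sigma_iz_i^+|^2$ are thus at most $\tr M$ times $1+2K_0^2T^{-1/2}$, $K_0^2/T$ and $K_0^2/T$, respectively. Minkowski's inequality gives $E(\sigma^\top M\sigma)\le(1+\delta)\tr M$. Also, $E\{u(\sigma)^\top M'u(\sigma)\}\le RK_0^2\tr M'\le K_\delta^2\tr M'$. This contradicts (\ref{sep}).
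\end{proof}

\noindent We pass from signs to general probabilities by rounding binary digits. This idea is classical (Lov\'asz et al., 1986), and is used with exact marginals by Akbas and Sra (2026, Section A.1.2). We move one pair of atoms per unit at a time, in order to keep the factor $1+\delta$.

\begin{lem}\label{round}
Let $\delta>0$, let $D\ge1$ be an integer, and put $K=6DK_\delta$. For each of finitely many units $k$, let $\psi_k$ be a distribution on a finite set, on which are defined vectors $u_k(\omega)$ and positive semi-definite matrices $H_k(\omega)$. Assume that, for each $k$, the pairs $(u_k(\omega),H_k(\omega))$ span a space of dimension at most $D$. Assume also that
\[
|u_k|\le b,\qquad\tr H_k\le\eta,\qquad\Big\|\sum_k\psi_kH_k\Big\|\le s,\qquad s\ge K^2\eta .
\]
Then there are random elements $\omega_k\sim\psi_k$ such that, almost surely,
\begin{equation}\label{r1}
\Big\|\sum_k\{u_k(\omega_k)-\psi_ku_k\}\Big\|_\infty\le Kb,\quad
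\Big\|\sum_k\{H_k(\omega_k)-\psi_kH_k\}\Big\|\le K(\eta s)^{1/2},
\end{equation}
and such that, for all functions $f_k$,
\begin{equation}\label{r2}
\Cov\Big\{\sum_ku_k(\omega_k)\Big\}\preceq K^2b^2I,\quad
\Var\Big\{\sum_kf_k(\omega_k)\Big\}\le(1+\delta)\sum_k\Var_{\psi_k}(f_k).
\end{equation}
\end{lem}

\begin{proof}
We let the distributions evolve as a martingale which ends at point masses, and we write $\psi_k'$ for the current values.

First, the distributions under which $(u_k,H_k)$ has the same mean as under $\psi_k$ form a polytope whose vertices have at most $D+1$ atoms. Write $\psi_k$ as a mixture of vertices, and draw one vertex independently for each unit. The sums $\sum\psi_k'u_k$ and $\sum\psi_k'H_k$ do not change.

Second, choose $i_0$ such that $2^{i_0}$ is at least $D+1$ times the number of units. Independently for each unit, round the masses to adjacent multiples of $2^{-i_0}$ by systematic sampling, which preserves their sum and their expectations. This changes $\sum\psi_k'u_k$ by at most $b$ in Euclidean norm, and $\sum\psi_k'H_k$ by at most $\eta$ in spectral norm.

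Third, treat the levels $i=i_0,\ldots,1$ in turn. Each unit has an even number of atoms whose mass is an odd multiple of $2^{-i}$. Pair these atoms, and process the pairs in at most $D$ rounds, with at most one pair $(\omega,\omega')$ per unit in each round. The masses of this pair change by $\sigma_k2^{-i}$ and $-\sigma_k2^{-i}$. The signs are drawn by Lemma \ref{signs}, applied after rescaling to the vectors $2^{-i}\{u_k(\omega)-u_k(\omega')\}$, of norm at most $2^{1-i}b$, and to the matrices $B_k=2^{-i}\{H_k(\omega)-H_k(\omega')\}$. After level $i$, all masses are multiples of $2^{1-i}$, so that the process ends at point masses.

Both atoms of a pair have mass at least $2^{-i}$, and $H_k^2\preceq\eta H_k$. Hence
\[
B_k^2\preceq2\cdot4^{-i}\eta\{H_k(\omega)+H_k(\omega')\}\preceq2^{1-i}\eta\,\psi_k'H_k .
\]
As long as $\|\sum\psi_k'H_k\|\le2s$, both $\|\sum B_k^2\|$ and $\tr B_k^2$ are at most $2^{2-i}\eta s$. The cumulative change of $\sum\psi_k'H_k$ is then at most
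\[
\eta+DK_\delta\sum_{i\ge1}2^{1-i/2}(\eta s)^{1/2}\le K(\eta s)^{1/2}\le s .
\]
By induction, the bound $2s$ holds throughout. Similarly, $\sum\psi_k'u_k$ changes by at most $b+2DK_\delta b\le Kb$ in maximum norm. This proves (\ref{r1}).

Martingale increments are orthogonal. The covariance matrix in (\ref{r2}) is thus at most $b^2(1+DK_\delta^2\sum_{i\ge1}4^{1-i})I\preceq K^2b^2I$. At every stage, the conditional variance of the increment of $\sum\psi_k'f_k$ is at most $1+\delta$ times the sum of the conditional variances of the increments of the $\psi_k'f_k$. For a given $k$, the expectations of the latter add up over the stages to $\Var_{\psi_k}(f_k)$. This proves (\ref{r2}).
\end{proof}

\section{Proof of Proposition \ref{main}}

\noindent Replacing $A_k$ by $G^{-1/2}A_k$, we may assume that $G=I$ and $\tr(A_kA_k^\top)\le h$. Once (b) holds, the sum $\sum_k\theta^\top A_kg(\epsilon_k^*)$ is constant. It is therefore enough to prove (c) with $\theta=0$. Fix $\delta_0\in(0,1/2]$ such that $\{(1+\delta_0)^{1/2}+\delta_0\}^2\le1+\delta$, and let $K$ be the constant of Lemma \ref{round} for $\delta_0$ and $D=2J$. Below, ``for $c$ small'' refers to finitely many conditions which depend only on $g$, $\mathcal C$, $\lambda$ and $\delta$. Note that (\ref{cond}) implies $h\le c\alpha\le c$.

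\subsection*{Reduction to points and segments}

\noindent By (H1), the partial derivatives of $g$ at interior points of $\mathcal C$ span $\mathbb R^J$. Indeed, if $v$ is orthogonal to all of them, then $v^\top g$ is constant on $\mathcal C$. Choose interior points $x_j$ and axes $i_j$ such that the vectors $\gamma_j=\partial_{i_j}g(x_j)$, $j=1,\ldots,J$, form a basis. Let $\Lambda=\max_j|\gamma_j|$, and let $\mu\in(0,\Lambda^2]$ be the smallest eigenvalue of $J^{-1}\sum_j\gamma_j\gamma_j^\top$. Let $\mathcal C_j$ be the cube with center $x_j$ and side $\rho$, and let $\kappa$ be the ratio of its volume to that of $\mathcal C$. We choose $\rho$ so small that
\begin{equation}\label{rho}
\mathcal C_j\subset\mathcal C,\qquad\kappa\le\tfrac12,\qquad16\Lambda^2\rho^2\le\lambda,\qquad|\partial_{i_j}g-\gamma_j|^2\le\mu/128\ \text{ on }\mathcal C_j .
\end{equation}
In particular, $|\partial_{i_j}g|\le2\Lambda$ on $\mathcal C_j$. Put $a=\kappa\alpha$, and let $\mathcal U_j$ be uniform on $\mathcal C_j$. By (H3), for $k\in S_0$ there is a distribution $Q_k$ with
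\[
P_k=(1-a)Q_k+\frac aJ\sum_{j=1}^J\mathcal U_j .
\]

\noindent We approximate $Q_k$, and $P_k$ for $k\notin S_0$, by distributions on finite subsets of their supports. We approximate $\mathcal U_j$ by finite mixtures of uniform distributions on segments of length $\rho$ in $\mathcal C_j$, parallel to the axis $i_j$. These segments and their subsegments are said to be of \emph{type} $j$. Along a weakly convergent sequence of such approximations, (H2) eventually holds with $2L$, and the covariance bound in (H3) with $\lambda/2$.

Suppose that (a), (b) and (c) are proved for these approximations and for continuous $f_k$. The joint distributions live on a fixed compact set, and so have a weak limit point. This limit has the marginals $P_k$. The identity $E_I|\sum_kA_k\{g(\epsilon_k^*)-P_kg\}|^2=0$ and the variance bound for continuous $f_k$ pass to the limit. By (a), the variance bound extends by density to $f_k\in L^2(P_k)$. From now on, $P_k$ denotes one of these approximations. Every step of Section \ref{method} then has finitely many outcomes.

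\subsection*{The two groups}

\noindent The matrices $h^{-1/2}A_kA_k^\top$, $k\in S_0$, are normalized when $h\le1$. By Lemma \ref{det}, there are signs with $\|\sum_{k\in S_0}\sigma_kA_kA_k^\top\|\le K_0h^{1/2}\le1/2$ for $c$ small. They split $S_0$ into two groups, in each of which
\begin{equation}\label{grp}
I/4\preceq\sum A_kA_k^\top\preceq I .
\end{equation}
The units outside $S_0$ join the first group. They are fixed at step 1.

Let $\mathcal F_t$ be generated by the first $t$ steps, with $\mathcal F_0$ and $\mathcal F_{-1}$ trivial. A group does not move at two consecutive steps. Hence
\begin{equation}\label{meas}
T_t,\ \Gamma_t\text{ and the functions }\psi_k,\zeta_k,w_k\text{ of step }t\text{ are }\mathcal F_{t-2}\text{-measurable}.
\end{equation}

\noindent The segments which are halved at step $t\ge3$ have length $\rho_t$, with $\rho_3=\rho_4=\rho$ and $\rho_{t+2}=\rho_t/2$. The two halves of such a segment are translates of each other by $\rho_t/2$. If its type is $j$, then
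\begin{equation}\label{half}
\zeta_k=\pm(\rho_t/4)\,\tilde\gamma_k,
\end{equation}
where $\tilde\gamma_k$ is an average of values of $\partial_{i_j}g$ on $\mathcal C_j$. We thus have $|\zeta_k|\le\ell_t$ at step $t$, where $\ell_1=\ell_2=2L$ and $\ell_t=\Lambda\rho_t/2$ for $t\ge3$.

\subsection*{The procedure is well defined}

\noindent For $t\ge2$, define a linear map on $\mathbb R^q$ by $\Phi_t\xi=(A_k^\top\Gamma_t^{-1}\xi)_{k\in T_t}$. It satisfies
\begin{equation}\label{Phi}
\|\Phi_t\|\le\Big\|\sum_{k\in T_t}A_kA_k^\top\Big\|^{1/2}\,\|\Gamma_t^{-1}\| .
\end{equation}
By (\ref{meas}), $\Phi_{t+1}$ is known before step $t$. At step $t$, conditionally on $\mathcal F_{t-1}$, we apply Lemma \ref{round} to the distributions $\tilde\psi_k$, $k\in T_t$, with
\[
u_k=\Phi_{t+1}w_k,\qquad b=b_t=\|\Phi_{t+1}\|\,h^{1/2}\ell_t .
\]
For $t\ge3$ we take $H_k=0$ and $\eta=s=0$. For $t=1,2$ we take $H_k(\omega)=0$ if $\omega$ is a point, and
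\[
H_k(\omega)=\begin{pmatrix}\Lambda^{-2}A_k\gamma_j\gamma_j^\top A_k^\top&0\\0&A_kA_k^\top\end{pmatrix}
\]
if $\omega$ is a segment of type $j$. For each unit, the pairs $(u_k,H_k)$ span a space of dimension at most $2J$. We prove by induction on $t\ge1$ that $\Gamma_{t+1}$ is invertible, that step $t$ can be performed, and that
\begin{gather}
KJ^{1/2}b_t\ell_{t+1}\le\delta_0,\label{small}\\
(1-\delta_0)\psi_k\le\tilde\psi_k\le(1+\delta_0)\psi_k\quad\text{at step }t+1.\label{tilt}
\end{gather}
The inequalities in (\ref{tilt}) are trivially true at step 1. \\

\noindent We first bound $\Gamma_2$. On a segment, $g$ varies by at most $2\Lambda\rho$. By (\ref{rho}), its covariance matrix within any component is at most $(\lambda/4)I$. The covariance matrix between components is thus at least $(\lambda/4)I$, and (\ref{grp}) gives $\Gamma_2\succeq(\lambda/16)I$. From (\ref{Phi}),
\begin{equation}\label{b1}
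b_1\ell_2\le64L^2h^{1/2}/\lambda .
\end{equation}

\noindent Next, consider step 1 or step 2, and assume that the inequalities in (\ref{tilt}) hold at this step. Each moving unit of $S_0$ receives a segment of type $j$ with a probability between $a/(2J)$ and $3a/(2J)$. By (\ref{grp}), both blocks of $\sum_k\tilde\psi_kH_k$ are at most $(3a/2)I$, and the first block is at least $a\mu/(8\Lambda^2)\,I$. We take $\eta=2h$ and $s=3a/2$. Since $h/a\le c/\kappa$, we have $s\ge K^2\eta$ and $K(\eta s)^{1/2}\le a\mu/(16\Lambda^2)$ for $c$ small. Lemma \ref{round} applies. The units which hold a segment, and their types $j(k)$, do not change afterwards. By (\ref{r1}), at all later steps $t$ of the same group,
\begin{equation}\label{frame}
\sum_{k\in T_t}A_k\gamma_{j(k)}\gamma_{j(k)}^\top A_k^\top\succeq\frac{a\mu}{16}I,\qquad\sum_{k\in T_t}A_kA_k^\top\preceq2aI .
\end{equation}
By (\ref{rho}) and the inequality $(x+y)^2\ge x^2/2-y^2$, we have $\tilde\gamma_k\tilde\gamma_k^\top\succeq\frac12\gamma_{j(k)}\gamma_{j(k)}^\top-(\mu/128)I$. With (\ref{half}) and (\ref{frame}), this gives at these steps
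\[
\Gamma_t\succeq\frac{\rho_t^2}{16}\Big(\frac{a\mu}{32}-\frac{a\mu}{64}\Big)I=\frac{a\mu\,\ell_t^2}{256\Lambda^2}I .
\]
This bound is available for all odd $t\ge3$ once step 1 is performed, and for all even $t\ge4$ once step 2 is performed. It is thus available for $\Gamma_{t+1}$ before any step $t\ge2$. From (\ref{Phi}),
\begin{equation}\label{bt}
b_t\ell_{t+1}\le\frac{256\Lambda^2}{\mu}\Big(\frac{2h}a\Big)^{1/2}\frac{\ell_t}{\ell_{t+1}},\qquad\frac{\ell_t}{\ell_{t+1}}\le\max\Big(2,\frac{4L}{\Lambda\rho}\Big)\qquad(t\ge2).
\end{equation}
The bounds (\ref{b1}) and (\ref{bt}) are at most a constant times $(hL^4/\alpha)^{1/2}$, uniformly in $t$. This proves (\ref{small}) for $c$ small. \\

\noindent Finally, (\ref{gap}) and (\ref{r1}) give $\|\Phi_{t+1}\xi_t\|_\infty\le Kb_t$. At step $t+1$ we therefore have
\[
|w_k^\top\Gamma_{t+1}^{-1}\xi_t|=|\zeta_k^\top A_k^\top\Gamma_{t+1}^{-1}\xi_t|\le\ell_{t+1}J^{1/2}Kb_t\le\delta_0 .
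\]
This proves (\ref{tilt}). The $\tilde\psi_k$ of step $t+1$ are thus probability distributions, and the induction is complete.

\subsection*{Marginal distributions and balance}

\noindent By (\ref{gap}), $E_I(\xi_{t-1}\mid\mathcal F_{t-2})=0$. From (\ref{cal}) and (\ref{meas}), we obtain at step $t$
\begin{equation}\label{key}
\Pr(\omega_k=\omega\mid\mathcal F_{t-2})=E_I\{\tilde\psi_k(\omega)\mid\mathcal F_{t-2}\}=\psi_k(\omega).
\end{equation}
By induction, $E_I(\nu_k^tf)=P_kf$ for all $t$ and all continuous $f$. After its first move, a unit has a fixed point or a sequence of nested segments whose lengths tend to zero. Hence $\nu_k^tf\to f(\epsilon_k^*)$, and (a) follows by dominated convergence. By (\ref{gap}), $|\xi_t|\le2n_mh^{1/2}\ell_t\to0$. Since $\xi_t\to\sum_kA_k\{g(\epsilon_k^*)-P_kg\}$, this proves (b).

\subsection*{The variance bound}

\noindent Let the $f_k$ be continuous, and put $Z_t=\sum_{k\in S_m}\nu_k^tf_k$. At step $t$, define $\phi_k(\omega)=\omega f_k-\nu_k^{t-1}f_k$ and
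\[
V_t=\sum_{k\in T_t}\psi_k(\phi_k^2),\qquad\beta_t=\big(\psi_k(\phi_k\zeta_k)\big)_{k\in T_t}.
\]
These quantities are $\mathcal F_{t-2}$-measurable, and $|\beta_t|^2\le\ell_t^2V_t$. By (\ref{key}), $\nu_k^tf_k$ is a bounded martingale along the steps of the group of $k$. Its limit is $f_k(\epsilon_k^*)$, so that
\begin{equation}\label{sumV}
\sum_{t\ge1}E_I(V_t)=\sum_{k\in S_m}\Var_{P_k}(f_k).
\end{equation}
Since $\psi_k\phi_k=0$, formula (\ref{cal}) gives $Z_t-Z_{t-1}=X_t-Y_{t-1}$, where $Y_0=0$ and, for $t\ge1$,
\[
X_t=\sum_{k\in T_t}\{\phi_k(\omega_k)-\tilde\psi_k\phi_k\},\qquad Y_t=\beta_{t+1}^\top\Phi_{t+1}\xi_t .
\]
Both $(X_t)$ and $(Y_t)$ are martingale difference sequences for $(\mathcal F_t)$. The second part of (\ref{r2}) and (\ref{key}) give
\[
E_I(X_t^2)\le(1+\delta_0)\,E_I\Big\{\sum_{k\in T_t}\tilde\psi_k(\phi_k^2)\Big\}=(1+\delta_0)E_I(V_t).
\]
The first part of (\ref{r2}) and (\ref{small}) give
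\[
E_I(Y_t^2)\le E_I(K^2b_t^2\,|\beta_{t+1}|^2)\le\delta_0^2\,E_I(V_{t+1}).
\]
By orthogonality, Minkowski's inequality and (\ref{sumV}),
\[
V_I(Z_t)\le\{(1+\delta_0)^{1/2}+\delta_0\}^2\sum_{k\in S_m}\Var_{P_k}(f_k).
\]
Letting $t\to\infty$ proves (c), and completes the proof. \qed

\section{Proof of Proposition \ref{lower}}

\noindent Let $E_k$ be the countable set, and let $m_k\notin E_k$ be the mean of $P_k$. Fix $T\subset S_m$ with $|S_m\setminus T|<q$, and points $e_k\in E_k$ for $k\in T$. The set $T$ is not empty. Once the other vectors are fixed, the condition
\[
\sum_{k\in T}(e_k-m_k)A_k\in\operatorname{span}\{A_l:\ l\in S_m\setminus T\}
\]
confines any one $A_k$, $k\in T$, to a proper affine subspace. It thus defines a null set of $(A_k)$. There are countably many such conditions. When none of them holds, every solution of (\ref{bal}) has $\epsilon_k^*\notin E_k$ for at least $q$ units. Taking expectations gives $\alpha n_m\ge q$.

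If $n_m$ is a multiple of $q$, repeating each basis vector $n_m/q$ times gives $h=q/n_m$. We have $h\le2q/n_m$ in a neighborhood of this choice, and this neighborhood has positive measure. \qed

\section{Proof of Proposition \ref{donor}}

\noindent The distributions $\hat P$ and $\mathcal U$ have the same moments of orders one and two. Hence $P_kg=\hat Pg$ and
\[
\Cov_{P_k}(g)=(1-\alpha)\Cov_{\hat P}(g)+\alpha\Cov_{\mathcal U}(g)\succeq\lambda I .
\]
Assumptions (H1)--(H4) and condition (\ref{cond}) hold. The first claim follows from (b), and the second from (a). By (a) again, $|E_I\{\hat F_I(t)\}-\hat F_F(t)|\le\alpha$. Apply (c) to $f_k(\epsilon)=\hat N^{-1}d_k1(\hat y_k+R_k\epsilon\le t)$, whose variance is at most $d_k^2/(4\hat N^2)$. Adding the squared bias and the variance gives (\ref{mse}). \qed

\end{document}
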